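\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OI}{\mathcal{O}(I)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Simplex}{\Delta_{k-1}^{\circ}}
\newcommand{\Ridge}{\mathfrak{L}_{>0}}
\DeclareMathOperator{\Crit}{Crit}

\title{A necessary and sufficient ridgeline criterion:\\
finitely many modes beyond Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
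\maketitle

\begin{abstract}
We prove that in any finite mixture of densities $e^{h_i}$ with semialgebraic exponents $h_i$, each component takes only finitely many values on the critical set of the mixture. Real powers are also allowed in the exponents. This replaces the sufficient condition of Am\'endola and Rodriguez (2026) for a finite critical set by a necessary and sufficient one. It also extends their finiteness theorem for the modes of Gaussian mixtures to all strictly unimodal components in this class, on any convex semialgebraic domain. The proof uses an explicit linear relation among the differential forms that underlie Ax's theorem. The same method gives finiteness for multivariate skew-normal mixtures, and finite support for the nonparametric maximum likelihood estimator of Gaussian location--scale mixtures.
\end{abstract}

\section{Introduction}

The modes of a mixture density, that is, its local maxima, are the cluster centers in modal clustering \cite{LRL}. They also locate the atoms of nonparametric maximum likelihood estimators \cite{Lindsay}. In both settings one wants to know that there are finitely many. For $d\geq2$ the difficulty is that an analytic density on $\RR^d$ may have a whole curve of modes.

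For Gaussian components such curves were excluded only recently. Wang \cite{Wang} treated equal covariances by bringing in Ax's transcendence theorem \cite{Ax}. Am\'endola and Rodriguez \cite[Theorem 1.1]{AR} proved that every Gaussian mixture has finitely many critical points, as did Okuno \cite{Okuno}. The bounds of \cite{AEH,Nguyen} on the number of modes thereby became unconditional. Am\'endola and Rodriguez deduce their result from a criterion for components $e^{h_i}$ with polynomial $h_i$, built on the ridgeline theory of Ray and Lindsay \cite{RL}. It requires a compact critical set, and it requires the equations $\sum_i\beta_i\nabla h_i(x)=0$ to have finitely many \emph{complex} solutions for every positive $\beta$. The second requirement can fail even for two translates of $e^{-\|x\|^4}$ (Example~\ref{ex:quartic}). Other work on non-Gaussian components includes the elliptical ridgeline of Alexandrovich, Holzmann and Ray \cite{AHR}, with mode bounds for two components.

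This raises the question of which curves of critical points can occur when no hypothesis is imposed. We show that the only ones are curves along which every component is constant. Our exponents are \emph{power-algebraic} functions (Definition~\ref{def:pa}). This class contains all semialgebraic functions $u$, smooth or not, and all powers $|u|^r$ with real $r>0$. It is closed under sums and products.

\begin{theorem}[Finiteness for unimodal components]\label{thm:main}
Let $X\subseteq\RR^d$ be semialgebraic, let $h_1,\dots,h_k:X\to\RR$ be power-algebraic, and let
\[
f=\sum_{i=1}^k w_ie^{h_i},\qquad w_i>0.
\]
\begin{enumerate}
\item[(a)] The map $(h_1,\dots,h_k)$ takes finitely many values on the critical set of $f$.
\item[(b)] If $X$ is convex and the $h_i$ are strictly quasi-concave, then $f$ has finitely many modes.
\item[(c)] If $X$ is open and convex and the $h_i$ are differentiable and strictly concave, then $f$ has finitely many critical points.
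\end{enumerate}
\end{theorem}

The Gaussian theorem of \cite{AR} is the case of (c) with $X=\RR^d$ and quadratic $h_i$. Part (a) yields a necessary and sufficient ridgeline criterion, Theorem~\ref{thm:criterion}, which contains the criterion of \cite{AR}.

The method also reaches components that are not elementary functions. Write $\Phi$ for the standard normal distribution function. A multivariate skew-normal density \cite{ADV} is, up to a constant, a Gaussian density multiplied by $\Phi$ of an affine function. The next result is thus a second extension of the Gaussian theorem.

\begin{theorem}[Finiteness for skew-normal components]\label{thm:skew}
Let $f_i=e^{h_i}\Phi(l_i)$, $i=1,\dots,k$, be densities on $\RR^d$, where $h_i$ is a strictly concave polynomial and $l_i$ is affine. Then every mixture of the $f_i$ has finitely many critical points. In particular, this holds for every finite skew-normal mixture.
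\end{theorem}

Section~\ref{sec:ridge} sets up the class of mixtures and the level fibers of the ridgeline correspondence. Section~\ref{sec:background} collects what we need about differentials along analytic paths. Section~\ref{sec:bridge} proves an orthogonality relation on the critical set and deduces the criterion. Theorems~\ref{thm:main} and~\ref{thm:skew} are proved in Section~\ref{sec:applications}. The last section treats maximum likelihood estimation, further families, counterexamples when hypotheses are dropped, and an explicit bound.

\section{Critical points and level fibers of the ridgeline}\label{sec:ridge}

\subsection{The class of component densities}

A \emph{Nash} function or map is one that is real analytic and semialgebraic. For $n\geq0$, let $\cP_n$ be the smallest ring of functions on the cube $(0,1)^n$ that contains the Nash functions and contains $u^r$ whenever $u\in\cP_n$ is positive and $r\in\RR$. Its elements are real analytic. Composition with a Nash map $(0,1)^m\to(0,1)^n$ sends $\cP_n$ into $\cP_m$.

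A \emph{chart} of a semialgebraic set $X$ is a Nash map $\chi:(0,1)^n\to X$, not necessarily injective. Every semialgebraic set is covered by the images of finitely many charts \cite[Proposition 2.9.10]{BCR}.

\begin{definition}\label{def:pa}
A function $h:X\to\RR$ is \emph{power-algebraic} if $X$ is covered by the images of finitely many charts $\chi$ with $h\circ\chi\in\cP_n$, where $n$ may depend on $\chi$.
\end{definition}

Covering its graph by charts shows that a semialgebraic function $u$ is power-algebraic. Splitting $X$ by the sign of $u$ shows the same for $|u|^r$ with $r>0$. Given two charts $\chi_1,\chi_2$, we may cover $\{(a,b):\chi_1(a)=\chi_2(b)\}$ by charts. Hence finitely many power-algebraic functions admit a common system of charts, and the class is a ring. Covering $\{(x,b):q(x)=\chi(b)\}$ shows likewise that $h\circ q$ is power-algebraic for any semialgebraic map $q$.

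Our most general mixtures have the form
\begin{equation}\label{eq:mixture}
f_w=\sum_{i=1}^k w_if_i,\qquad f_i=p_ie^{h_i},\qquad w_i>0,
\end{equation}
where $p_i>0$ and $h_i$ are power-algebraic on $X$. We call $p_i$ the \emph{prefactor} of $f_i$ and write $h=(h_1,\dots,h_k)$. Normalization plays no role.

\begin{definition}
A point $x\in X$ is \emph{critical} for $f:X\to\RR$ if $(f\circ\gamma)'(0)=0$ for every analytic path $\gamma:(-\epsilon,\epsilon)\to X$ with $\gamma(0)=x$ for which this derivative exists. The set of critical points is $\Crit(f)$.
\end{definition}

Every local maximum of $f$ on $X$ is critical. If $X$ is open and $f$ is differentiable, then $\Crit(f)=\{\nabla f=0\}$.

\subsection{Level fibers}

In this subsection $X$ is open, all $p_i=1$, and the $h_i$ are differentiable. Let $\Simplex$ be the open probability simplex. The positive real part of the ridgeline correspondence of \cite{AR} is
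\[
\Ridge=\Bigl\{(x,\beta)\in X\times\Simplex:\ \sum_{i=1}^k\beta_i\nabla h_i(x)=0\Bigr\}.
\]
The criterion of \cite{AR} concerns fibers over the \emph{profile} $\beta$. We use the smaller fibers of $(x,\beta)\mapsto(h(x),\beta)$.

\begin{definition}
The \emph{level fiber} over $(c,\beta)\in\RR^k\times\Simplex$ is
\[
Z(c,\beta)=\{x\in X:\ h(x)=c,\ (x,\beta)\in\Ridge\}.
\]
\end{definition}

Since $\nabla f_w=\sum_iw_ie^{h_i}\nabla h_i$, we have
\begin{equation}\label{eq:incidence}
\Crit(f_w)\cap h^{-1}(c)=Z(c,\beta),\qquad\text{where }\ \beta_i=\frac{w_ie^{c_i}}{\sum_jw_je^{c_j}}.
\end{equation}

\subsection{Examples: two quartic components}

\begin{example}\label{ex:quartic}
On $\RR^3$ let $h_{1,2}=-\bigl((x_1\pm1)^2+x_2^2+x_3^2\bigr)^2$. Both gradients vanish on the complex conic $x_1=0$, $x_2^2+x_3^2=-1$. So the complex fiber over every positive profile is infinite. On the other hand, $\beta_1h_1+\beta_2h_2$ is strictly concave, so every level fiber has at most one point.
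\end{example}

\begin{example}\label{ex:ring}
On $\RR^2$ let $h_{1,2}=-(\|x\|^2-1)^2\pm x_1$. Now even the real fiber over $\beta=(\frac12,\frac12)$ is infinite, since it contains the unit circle. However, $h(x)$ determines $x_1$ and $(\|x\|^2-1)^2$. So every level fiber has at most four points.
\end{example}

\section{Analytic and differential algebra background}\label{sec:background}

\subsection{Analytic paths in definable sets}

We use the following consequence of Wilkie's theorem \cite{Wilkie} and the analytic cell decomposition of van den Dries and Miller \cite[Section 8]{DM}.

\begin{theorem}\label{thm:cells}
A subset of $\RR^n$ definable with parameters in $(\RR,+,\cdot,<,\exp)$ is a finite union of cells, each of which is a point or the image of an open cube under a real-analytic map.
\end{theorem}

Any two points of a cell lie on an analytic path in that cell, namely the image of an open segment. Functions in $\cP_n$ are definable, because $u^r=\exp(r\log u)$.

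\subsection{Invariant differential forms}

Let $I$ be an open interval, $\OI$ its ring of real-analytic functions, and $M$ the fraction field of $\OI$. The elements of $M$ with derivative zero are the real constants, and all other elements are transcendental over $\RR$.

Let $\dd:M\to\Omega$ be the universal $\RR$-linear derivation, so that $\Omega$ is the $M$-vector space of K\"ahler differentials of $M$ over $\RR$. Elements of $M$ are algebraically independent over $\RR$ exactly when their differentials are linearly independent over $M$. Thus $\dd$ sees only algebraic relations. For example, $\dd(e^t)\neq e^t\,\dd t$.

Ordinary differentiation induces the \emph{Lie derivative}, an additive map $L:\Omega\to\Omega$ with
\[
L(a\,\dd b)=a'\,\dd b+a\,\dd(b');
\]
see \cite{Ax,Rosenlicht}. A form $\omega$ is \emph{invariant} if $L\omega=0$. Direct computation gives, for real $c_j$,
\begin{equation}\label{eq:lie}
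L\Bigl(\sum_jc_j\frac{\dd u_j}{u_j}+\dd v\Bigr)=\dd\Bigl(\sum_jc_j\frac{u_j'}{u_j}+v'\Bigr).
\end{equation}
The next two lemmas are versions of the two steps in the proof of Ax's theorem \cite{Ax}; see also Rosenlicht \cite{Rosenlicht}. We include the short proofs.

\begin{lemma}[Freezing coefficients]\label{lem:freeze}
Let $\omega_1,\dots,\omega_m$ be invariant. The space $N=\{a\in M^m:\sum_ja_j\omega_j=0\}$ has a basis in $\RR^m$. If $a\in N\cap\OI^m$, then $a(s)\in N$ for every $s\in I$.
\end{lemma}

\begin{proof}
Applying $L$ shows that $a\in N$ implies $a'\in N$. Take the basis of $N$ in reduced row echelon form. The derivative of a basis vector lies in $N$ and vanishes in all pivot positions, so it is zero. Hence the basis is real. The coordinates of $a$ in this basis are its pivot entries, and these may be evaluated at $s$.
\end{proof}

\begin{lemma}[Logarithmic and exact forms]\label{lem:log}
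If $\sum_jc_j\,\dd u_j/u_j+\dd v=0$ with $c_j\in\RR$, $u_j\in M^\times$ and $v\in M$, then $v$ is constant.
\end{lemma}

\begin{proof}
Otherwise, complete $v$ to a transcendence basis of $K=\RR(v,u_1,\dots,u_m)$. Let $K_0$ be generated over $\RR$ by the other basis elements. The derivation $\partial=\partial/\partial v$ of $K_0(v)$ extends to $K$ and then to $M$. By the universal property, $\sum_jc_j\,\partial u_j/u_j=-1$. Taking the trace to $K_0(v)$ gives
\[
\sum_jc_j\frac{\partial n_j}{n_j}=-[K:K_0(v)],
\]
where $n_j$ is the norm of $u_j$. The left side is a rational function of $v$ that vanishes at infinity, a contradiction.
\end{proof}

\subsection{A chain rule}

For positive $u\in\OI$ and $r\in\RR$, define the \emph{power form}
\[
\lambda(u,r)=\frac{\dd(u^r)}{u^r}-r\,\frac{\dd u}{u}.
\]
It is invariant by \eqref{eq:lie}. Let $\Lambda$ be the $\OI$-span of all power forms.

\begin{lemma}\label{lem:chain}
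Let $\eta:I\to(0,1)^n$ be analytic. For every $g\in\cP_n$,
\[
\delta(g):=\dd(g\circ\eta)-\sum_{j=1}^n(\partial_jg\circ\eta)\,\dd\eta_j\ \in\ \Lambda .
\]
\end{lemma}

\begin{proof}
The map $\delta$ is defined on all analytic functions on the cube. It is $\RR$-linear, it kills the coordinate functions, and it satisfies $\delta(g_1g_2)=(g_1\circ\eta)\delta(g_2)+(g_2\circ\eta)\delta(g_1)$. For $g>0$,
\[
\delta(g^r)=(g\circ\eta)^r\lambda(g\circ\eta,r)+r(g\circ\eta)^{r-1}\delta(g).
\]
It therefore suffices to prove that $\delta(g)=0$ when $g$ is Nash.

Choose a nonzero polynomial $Q(x,T)$ of least degree in $T$ with $Q(x,g(x))=0$. Then the analytic function $G(x)=\partial_TQ(x,g(x))$ is not identically zero. Hence there is a multi-index $\alpha$ with $\partial^\alpha G\circ\eta\neq0$, and we take $|\alpha|$ minimal.

The identity $\partial^\alpha[Q(x,g(x))]=0$ is a polynomial relation among $x$ and the $\partial^\gamma g$ with $\gamma\leq\alpha$. Its linearization in $g$ is $v\mapsto\partial^\alpha(Gv)$. So its partial derivative with respect to the argument $\partial^\gamma g$ is $\binom{\alpha}{\gamma}\partial^{\alpha-\gamma}G$. Applying $\delta$ to the relation gives
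\[
\sum_{\gamma\leq\alpha}\binom{\alpha}{\gamma}\,(\partial^{\alpha-\gamma}G\circ\eta)\,\delta(\partial^\gamma g)=0.
\]
By minimality of $|\alpha|$, only the term $\gamma=0$ survives. Thus $\delta(g)=0$.
\end{proof}

\section{From Ax's forms to the ridgeline}\label{sec:bridge}

The proofs in \cite{Wang,AR,Okuno} compare two estimates of a transcendence degree along a critical path. The upper estimate is where finite complex fibers are needed. We avoid it by using that the mixture is constant on the path. This gives a linear relation among invariant forms whose coefficients are the components themselves.

\begin{proposition}[Orthogonality on the critical set]\label{prop:orth}
Let $f_w$ be as in \eqref{eq:mixture}. Then $\Crit(f_w)$ can be partitioned into finitely many classes so that any $x,y$ in the same class satisfy
\begin{equation}\label{eq:orth}
f_w(x)=f_w(y)\qquad\text{and}\qquad\sum_{i=1}^kw_if_i(x)\bigl(h_i(y)-h_i(x)\bigr)=0 .
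\end{equation}
\end{proposition}

\begin{proof}
It is enough to cover $\Crit(f_w)$ by finitely many subsets of $X$ on which \eqref{eq:orth} holds. Take a common system of charts for the $p_i$ and $h_i$. If $\chi(a)$ is critical for $f_w$, then the paths $t\mapsto\chi(a+tv)$ show that $\nabla(f_w\circ\chi)(a)=0$. We may therefore assume that $X=(0,1)^n$ and $p_i,h_i\in\cP_n$. The critical set is then definable. By Theorem~\ref{thm:cells}, it suffices to prove \eqref{eq:orth} for $x=\eta(s)$ and $y=\eta(t)$, where $\eta:I\to\Crit(f_w)$ is analytic.

Put $Y_i=w_if_i\circ\eta$, $P_i=p_i\circ\eta$ and $H_i=h_i\circ\eta$. By \eqref{eq:lie}, the forms
\[
\omega_i=\frac{\dd Y_i}{Y_i}-\frac{\dd P_i}{P_i}-\dd H_i
\]
are invariant. The gradient of $f_w$ vanishes along $\eta$, so $\sum_iY_i$ is constant. This is the first half of \eqref{eq:orth}, and it gives $\sum_i\dd Y_i=0$. By Lemma~\ref{lem:chain},
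\[
\sum_iY_i\omega_i=-\sum_iY_i\Bigl(\frac{\dd P_i}{P_i}+\dd H_i\Bigr)\equiv-\sum_j(\partial_jf_w\circ\eta)\,\dd\eta_j=0\pmod{\Lambda}.
\]
Thus $\sum_iY_i\omega_i+\sum_ma_m\lambda_m=0$ for finitely many power forms $\lambda_m$ and $a_m\in\OI$. For fixed $s\in I$, Lemma~\ref{lem:freeze} gives
\[
\sum_iY_i(s)\,\omega_i+\sum_ma_m(s)\,\lambda_m=0 .
\]
The left side is a real combination of forms $\dd u/u$, minus $\dd\bigl(\sum_iY_i(s)H_i\bigr)$. By Lemma~\ref{lem:log}, the function $\sum_iY_i(s)H_i$ is constant on $I$. Comparing its values at $t$ and $s$ gives the second half of \eqref{eq:orth}.
\end{proof}

Positivity of the weights now enters through Jensen's inequality, in the form familiar from the modal EM algorithm \cite{LRL}.

\begin{theorem}[Finitely many component values]\label{thm:rigid}
Suppose that the components in \eqref{eq:mixture} have a common prefactor $p_1=\dots=p_k=p$. Then $(p,h_1,\dots,h_k)$ takes finitely many values on $\Crit(f_w)$.
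\end{theorem}

\begin{proof}
Let $x,y$ lie in the same class of Proposition~\ref{prop:orth}. Set $\beta_i=w_if_i(x)/f_w(x)$ and $u_i=h_i(y)-h_i(x)$. Then $\beta\in\Simplex$ and $\sum_i\beta_iu_i=0$, so
\[
1=\frac{f_w(y)}{f_w(x)}=\frac{p(y)}{p(x)}\sum_i\beta_ie^{u_i}\geq\frac{p(y)}{p(x)}.
\]
Exchanging $x$ and $y$ gives $p(x)=p(y)$. So equality holds in Jensen's inequality, and every $u_i$ is zero.
\end{proof}

\begin{theorem}[Necessary and sufficient ridgeline criterion]\label{thm:criterion}
Let $X\subseteq\RR^d$ be open and semialgebraic. Let $f_i=e^{h_i}$, with $h_i$ differentiable and power-algebraic.
\begin{enumerate}
\item For each $w\in\Simplex$, the set $\Crit(f_w)$ is a finite union of level fibers. If $X=\RR^d$ and the $h_i$ are polynomials, it is therefore a real algebraic set.
\item For fixed $w$, the set $\Crit(f_w)$ is finite if and only if $Z(c,\beta)$ is finite whenever $\beta$ is proportional to $(w_1e^{c_1},\dots,w_ke^{c_k})$.
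\item The set $\Crit(f_w)$ is finite for every $w\in\Simplex$ if and only if the map $(x,\beta)\mapsto(h(x),\beta)$ has finite fibers on $\Ridge$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rigid}, the set in \eqref{eq:incidence} is nonempty for only finitely many $c$. This proves the first two statements. For the third, note that every pair $(c,\beta)$ occurs in \eqref{eq:incidence} for some weights, namely for $w_i$ proportional to $\beta_ie^{-c_i}$.
\end{proof}

\begin{remark}
Each level fiber lies in a complex fiber over a positive profile. Hence the finite-fiber hypothesis of \cite[Theorem 4.2]{AR} implies the condition in statement 3, and that theorem follows without its compactness hypothesis. Examples~\ref{ex:quartic} and~\ref{ex:ring} satisfy our condition and violate that of \cite{AR}. For polynomial exponents, the condition in statement 3 involves only polynomial equations and inequalities.
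\end{remark}

\section{Application to unimodal and skew-normal mixtures}\label{sec:applications}

\subsection{Unimodal components}

A function $g$ on a convex set is \emph{quasi-concave} if $g(z)\geq\min\{g(x),g(y)\}$ whenever $z$ lies strictly between two distinct points $x,y$. It is \emph{strictly} quasi-concave if the inequality is always strict. One strict component turns out to be enough.

\begin{proposition}\label{prop:unimodal}
Let $X$ be convex, and let the components in \eqref{eq:mixture} have a common prefactor.
\begin{enumerate}
\item If all $f_i$ are quasi-concave, at least one of them strictly, then $f_w$ has finitely many modes.
\item If $X$ is open and all $\log f_i$ are differentiable and concave, at least one of them strictly, then $\Crit(f_w)$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:rigid}, it suffices to show that $(f_1,\dots,f_k)$ is injective on the modes in the first case, and on the critical set in the second. Suppose that $x\neq y$ and $f_i(x)=f_i(y)$ for all $i$.

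In the first case, $f_w>f_w(x)$ on the open segment from $x$ to $y$, so $x$ is not a mode. In the second case, concavity gives
\[
\nabla\log f_i(x)\cdot(y-x)\geq\log f_i(y)-\log f_i(x)=0,
\]
with strict inequality for some $i$. Hence $\nabla f_w(x)\cdot(y-x)>0$, so $x$ is not critical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=1$ in Theorem~\ref{thm:rigid} and Proposition~\ref{prop:unimodal}.
\end{proof}

\begin{example}
Let $q(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$ with $\Sigma$ positive definite. A mixture on $\RR^d$ has finitely many critical points if its components are drawn, in any combination and each with its own parameters, from the following families:
\begin{itemize}
\item all log-concave densities $e^h$ with $h$ a polynomial;
\item densities proportional to $\exp(-\sum_ja_j|x_j-\mu_j|^{r_j})$, with $a_j>0$ and real $r_j>1$;
\item hyperbolic densities, proportional to $\exp(-\sqrt{a+q(x)}+b\cdot x)$ with $a>0$;
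\item generalized Gaussian densities, proportional to $\exp(-q(x)^r)$ with real $r>\frac12$.
\end{itemize}
In the first family, strict concavity is automatic. Indeed, a polynomial that is affine on a segment is affine on a line, whereas a log-concave density tends to zero at infinity. The second family was treated in \cite{AR} for even integers $r_j$. The number of modes remains finite if the last family is enlarged to all $r>0$.
\end{example}

\subsection{Skew-normal components}

Here we need invariant forms attached to $\Phi$. For $\ell\in\OI$, put $E=\Phi(\ell)$, $z=\Phi'(\ell)$, and
\begin{equation}\label{eq:erf}
\zeta=\frac{\dd z}{z}+\ell\,\dd\ell,\qquad\varepsilon=\dd E-z\,\dd\ell-E\zeta .
\end{equation}
The form $\zeta$ is invariant by \eqref{eq:lie}. From $E'=z\ell'$ and $z'=-z\ell\ell'$ we get
\[
L(\dd E-z\,\dd\ell)=\ell'\,\dd z+z\ell\ell'\,\dd\ell=E'\zeta=L(E\zeta),
\]
so $\varepsilon$ is invariant too. Under the exterior derivative $\dd:\Omega\to\bigwedge^2_M\Omega$, the form $\zeta$ is closed, while
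\[
\dd\varepsilon=-\dd z\wedge\dd\ell-\dd E\wedge\zeta=\zeta\wedge\varepsilon .
\]
Our use of this structure equation is in the spirit of the differential approach to Ax--Schanuel theorems in \cite{BCFN}. The last step below is Liouville's classical argument that $\Phi$ is not elementary.

\begin{lemma}\label{lem:erf}
Let $\ell_1,\dots,\ell_m\in\OI$ be nonconstant, with $\ell_j\neq\pm\ell_n$ for $j\neq n$. Define $E_j,z_j,\zeta_j,\varepsilon_j$ as in \eqref{eq:erf}. If $b\in\RR^m$ and $\sum_jb_j\varepsilon_j$ is closed, then $b=0$.
\end{lemma}

\begin{proof}
Let $V$ be the real span of the $\zeta_j$ and $\varepsilon_j$. By Lemma~\ref{lem:freeze}, a real basis of $V$ is independent over $M$. So $\bigwedge^2_\RR V$ embeds in $\bigwedge^2_M\Omega$. Let $N\subseteq\RR^m$ be the space of all $b$ for which $\sum_jb_j\varepsilon_j$ is closed. For $b\in N$ we have $\sum_jb_j\,\zeta_j\wedge\varepsilon_j=0$. Contracting with $\xi\in V^*$ gives
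\[
\sum_jb_j\,\xi(\zeta_j)\,\varepsilon_j=\sum_jb_j\,\xi(\varepsilon_j)\,\zeta_j ,
\]
and the right side is closed. Hence $N$ is stable under the diagonal matrix with entries $\xi(\zeta_j)$, and so under its eigenprojections. Choose $\xi$ to separate the distinct $\zeta_j$. We may then assume that $b$ is supported on a set $J$ of indices with a common value $\zeta_j=\zeta$. All sums below run over $J$.

By Lemma~\ref{lem:log}, $\zeta\neq0$, and $\ell_j^2-\ell_n^2$ is constant for $j,n\in J$. This constant is nonzero for $j\neq n$. Fix $n\in J$, and put $\ell=\ell_n$ and $z=z_n$. Then $z_j=\kappa_jz$ with real $\kappa_j>0$ and $\kappa_n=1$, and $\dd\ell_j=(\ell/\ell_j)\,\dd\ell$. Since $\zeta\wedge\sum_jb_j\varepsilon_j=0$, we have $\sum_jb_j\varepsilon_j=a\zeta$ for some $a\in\RR$. With $F=a+\sum_jb_jE_j$, this reads
\[
\dd F=z\sum_jb_j\kappa_j\,\dd\ell_j+F\zeta .
\]
Therefore $u=F/z$ satisfies
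\[
\dd u=\Bigl(\ell u+\sum_jb_j\kappa_j\frac{\ell}{\ell_j}\Bigr)\dd\ell .
\]
Thus $u$ is algebraic over $\RR(\ell)$, and $du/d\ell-\ell u=\sum_jb_j\kappa_j\ell/\ell_j$.

Apply the normalized trace from $\RR(u,\ell_j:j\in J)$ to $\RR(\ell)$, which commutes with $d/d\ell$. For $j\neq n$, the element $\ell_j^2$ equals $\ell^2$ plus a nonzero constant. This is not a square in $\RR(\ell)$, so $1/\ell_j$ has trace zero. We obtain a rational function $\rho(\ell)$ with
\[
\frac{d\rho}{d\ell}-\ell\rho=b_n .
\]
A complex pole of $\rho$ would be a pole of the left side, so $\rho$ is a polynomial. Comparing degrees gives $\rho=0$, and hence $b_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
Let $f=\sum_iw_if_i$ with $w_i>0$. Since $\Phi$ is log-concave, each $f_i$ is a log-concave density. For large $\|x\|$ we therefore have
\[
x\cdot\nabla\log f_i(x)\leq\log f_i(x)-\log f_i(0)<0 .
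\]
So $\Crit(f)$ is compact. Suppose that it is infinite. Then it is a real-analytic set with a non-isolated point. As in \cite{Wang,AR}, the curve selection lemma \cite[\S19]{Loj} gives a nonconstant analytic path $\eta:I\to\Crit(f)$.

Put $H_i=h_i\circ\eta$, $\theta_i=l_i\circ\eta$, $U_i=w_ie^{H_i}$ and $Y_i=U_i\Phi(\theta_i)$. The forms $\omega_i=\dd U_i/U_i-\dd H_i$ are closed and invariant. The sum $\sum_iY_i$ is constant. Subtracting $\sum_j(\partial_jf\circ\eta)\,\dd\eta_j=0$ from $\sum_i\dd Y_i=0$ gives
\[
\sum_iY_i\omega_i+\sum_iU_i\bigl[\dd(\Phi(\theta_i))-\Phi'(\theta_i)\,\dd\theta_i\bigr]=0 .
\]
The bracket vanishes if $\theta_i$ is constant. Write each nonconstant $\theta_i$ as $\sigma_i\ell_{j(i)}$, where $\sigma_i=\pm1$ and $\ell_1,\dots,\ell_m$ are as in Lemma~\ref{lem:erf}. Because $\Phi(-t)=1-\Phi(t)$, the bracket equals $\sigma_i(\varepsilon_j+E_j\zeta_j)$ with $j=j(i)$. Setting $B_j=\sum_{j(i)=j}\sigma_iU_i$, we obtain
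\[
\sum_iY_i\omega_i+\sum_jB_jE_j\zeta_j+\sum_jB_j\varepsilon_j=0 .
\]
Freeze the coefficients at $s\in I$ by Lemma~\ref{lem:freeze}. The first two sums become closed forms, so Lemma~\ref{lem:erf} gives $B_j(s)=0$ for all $j$. What remains is $\sum_iY_i(s)\omega_i=0$. By Lemma~\ref{lem:log}, $\sum_iY_i(s)H_i$ is constant.

Now choose $s,t$ with $x=\eta(s)\neq y=\eta(t)$. Since the $l_i$ are affine,
\[
0=\nabla f(x)\cdot(y-x)=\sum_iY_i(s)\,\nabla h_i(x)\cdot(y-x)+\sum_jB_j(s)z_j(s)\bigl(\ell_j(t)-\ell_j(s)\bigr).
\]
The second sum is zero. By strict concavity, the first sum exceeds $\sum_iY_i(s)(H_i(t)-H_i(s))=0$. This is a contradiction.
\end{proof}

\section{Discussion and further consequences}

\subsection{Finite support of location--scale NPMLEs}

Finite support of the nonparametric maximum likelihood estimator (NPMLE) is proved in \cite{Wang,AR} for Gaussian location mixtures with known covariances. We can now let the covariance be mixed as well. Fix $\sigma>0$ and let $\Theta=\{(\mu,\Sigma):\Sigma\succeq\sigma^2I_d\}$. The lower bound keeps the likelihood bounded. Write $\phi_\theta$ for the Gaussian density with parameter $\theta\in\Theta$.

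\begin{corollary}
For any data $X_1,\dots,X_n\in\RR^d$, there is a finite subset of $\Theta$ that supports every probability measure $G$ on $\Theta$ maximizing $\sum_i\log\int\phi_\theta(X_i)\,dG(\theta)$.
\end{corollary}

\begin{proof}
We start with Lindsay's argument \cite{Lindsay}. By strict concavity of the logarithm, the values $L_i=\int\phi_\theta(X_i)\,dG$ are the same for all maximizers $G$. Put $D(\theta)=\frac1n\sum_i\phi_\theta(X_i)/L_i$. Differentiating the likelihood toward a point mass gives $D\leq1$, while $\int D\,dG=1$. So $G$ is concentrated on the global maximizers of $D$.

In the natural parameters $A=\Sigma^{-1}$ and $b=\Sigma^{-1}\mu$, the set $\Theta$ is convex and semialgebraic. Each $\log\phi_\theta(X_i)$ is strictly concave in $(A,b)$, since the Gaussian exponential family is minimal. The functions $\phi_\theta(X_i)$ have the common prefactor $\sqrt{\det A}$, and their exponents are rational functions of $(A,b)$. By Proposition~\ref{prop:unimodal}, $D$ has finitely many modes.
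\end{proof}

\subsection{Elliptical components with different prefactors}

Proposition~\ref{prop:orth} does not require a common prefactor. This gives a result for elliptical densities.

\begin{theorem}\label{thm:elliptical}
Let $f_i=\psi_i\circ q_i$, where $q_i(x)=(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)$ and $\Sigma_i$ is positive definite. Suppose that on $(0,\infty)$ we have $\psi_i'<0$ and $\psi_i=a_ie^{-b_i}$, with $a_i>0$ and $b_i$ power-algebraic and $b_i$ strictly increasing. Then every mixture of $f_1,\dots,f_k$ has finitely many critical points.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:orth} on $X=\RR^d\setminus\{\mu_1,\dots,\mu_k\}$ with $p_i=a_i\circ q_i$ and $h_i=-b_i\circ q_i$. For $x,y$ in one class, combine \eqref{eq:orth} with its counterpart for $(y,x)$ to get
\[
\sum_iw_i\bigl(f_i(x)-f_i(y)\bigr)\bigl(h_i(x)-h_i(y)\bigr)=0 .
\]
Both $f_i$ and $h_i$ are strictly decreasing in $q_i$. So each term is nonnegative, and it follows that $q_i(x)=q_i(y)=:c_i$. Then $x$ and $y$ both solve the linear system $\sum_iw_i\psi_i'(c_i)\Sigma_i^{-1}(v-\mu_i)=0$ in $v$. Its matrix is negative definite, so $x=y$.
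\end{proof}

This covers the Mat\'ern generator $(1+\sqrt u)e^{-\sqrt u}$ and the tempered Student generators $(1+u)^{-\alpha}e^{-\epsilon u}$ for all $\alpha,\epsilon>0$.

\subsection{A log-concave mixture with a curve of modes}

The common prefactor cannot be dropped from Theorem~\ref{thm:rigid} or Proposition~\ref{prop:unimodal}. On the triangle $x_1+x_2+x_3=1$, $x_j>0$, put $u=x_1x_2x_3\in(0,\frac1{27}]$ and
\[
f=u^{1/4}\Bigl(\sum_ix_i^3+3\sum_{i\neq j}x_i^2x_j\Bigr)=u^{1/4}(1-6u).
\]
Up to a constant, $f$ is a mixture of nine Dirichlet densities. Each is semialgebraic and strictly log-concave. Yet $f$ attains its maximum on the whole closed curve $u=\frac1{30}$. Thus strict log-concavity alone does not imply finiteness, and the hypothesis in Theorem~\ref{thm:main} cannot be moved from the log-densities to the densities.

\subsection{A signed combination}

Theorem~\ref{thm:rigid} also needs positive weights. Let $g_\pm=\exp(-(x_1\pm1)^2-x_2^2)$ on $\RR^2$. Then $(g_+-g_-)^2$ is a signed combination of three Gaussian densities. It is critical along the line $x_1=0$, and none of the three is constant there.

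\subsection{The number of modes and an open problem}

Our results do not change the known numerical bounds for Gaussian mixtures. They do allow the counting argument of \cite{AEH,Nguyen} to be run in every degree.

\begin{corollary}
A mixture of $k$ log-concave densities $e^{h_i}$ on $\RR^d$, with $h_i$ polynomials of degree at most $D$, has at most
\[
2^{\binom{k-1}{2}}D^d\bigl(d(D-1)+D\min\{d,k-1\}+1\bigr)^{k-1}
\]
modes.
\end{corollary}

\begin{proof}
The critical set of the mixture $f$ is finite, so every mode is a strict local maximum. For small $a\in\RR^d$, the function $\log f+a\cdot x$ then has a critical point near each mode. By Sard's theorem, we can choose $a$ so that all its critical points are nondegenerate. They are the nondegenerate solutions of
\[
\nabla h_k+a+\sum_{i<k}\rho_i\,(\nabla h_i+a)=0,\qquad\rho_i=\frac{w_i}{w_k}e^{h_i-h_k}.
\]
These are $d$ equations of degree at most $D$ in $(x,\rho)$. The $\rho_i$ form a Pfaffian chain of length $k-1$ and degree at most $D$. For such a system, Khovanskii's theorem \cite{Khovanskii} bounds the number of nondegenerate solutions by the stated quantity; see also \cite[Theorem A.1]{Nguyen}.
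\end{proof}

The orthogonality relation in \eqref{eq:orth} says nothing when all $h_i$ are constant. In particular, Theorem~\ref{thm:elliptical} misses the untempered Student generators $(1+u)^{-\alpha}$. The related question for Coulomb potentials of positive charges in $\RR^3$ was answered by Enciso and Peralta-Salas \cite{EP}.

\begin{problem}
Does every finite mixture of multivariate Student $t$ densities, with arbitrary scale matrices and degrees of freedom, have finitely many modes?
\end{problem}

\end{document}
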